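# Principal Component Analysis Below the VC Dimension: The Sample Complexity of Fitting Flats

Claude

*Autonomous unpublished manuscript*

**Abstract** An unknown distribution on $\mathbb R^d$ lies within distance $1$ of a $k$-dimensional affine subspace. From a sample, we seek such a subspace that is within distance $1+\varepsilon$ of all but a $\delta$ fraction of the mass. We prove that the number of samples required is
$$\frac{k+1}{\delta}\min\Big\{d-k,\ \frac{\sqrt{k+1}}{\varepsilon},\ \frac1{\varepsilon^2}\Big\},$$
up to an absolute constant and a factor $\log(1/\delta)$. The upper bound needs no moment assumption and tolerates outliers. In the middle regime it is smaller than what the VC dimension predicts, even with margins. We also determine, up to a logarithmic factor, how the dimension-free sample complexity falls when the fitted subspace may have up to $k$ additional dimensions.

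**Keywords** Principal component analysis · Sample complexity · VC dimensions · Sample compression

## 1 Introduction

Principal component analysis (PCA) summarizes data in $\mathbb R^d$ by a $k$-dimensional affine subspace, or *$k$-flat*. The associated set system consists of the *bands*
$$B(H,r)=\{x\in\mathbb R^d:\operatorname{dist}(x,H)\le r\}$$
around $k$-flats $H$. Akama, Irie, Kawamura and Uwano [1] proved that its VC dimension lies between $(k+1)(d-k+1)$ and $9(k+1)(d-k+1)$. Their aim was a distribution-free bound on the sample complexity of PCA, in the sense of computational learning theory [5]. They also raised the problems of treating the unbounded loss of PCA and of choosing the dimension of the flat.

A bound through the VC dimension says nothing when the sample is smaller than $d$, which is a typical situation for PCA. We determine the sample complexity when the radius of the band may be slightly enlarged. The criterion is the mass left outside the band, rather than the mean square distance, which need not be finite.

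**Definition 1.1** For a probability measure $\mu$ on $\mathbb R^d$, put $\operatorname{err}_\mu(H,r)=\mu(\mathbb R^d\setminus B(H,r))$. For $k+j<d$, the *minimax risk* is
$$R_n^{j}(k,d,\varepsilon)=\inf_{\hat H}\sup_\mu\ \mathrm E\,\operatorname{err}_\mu(\hat H,1+\varepsilon).$$
Here $\mu$ ranges over the measures supported in a band of radius $1$ around some $k$-flat. The infimum is over all rules, possibly randomized, that compute a $(k+j)$-flat $\hat H$ from $n$ independent samples of $\mu$. We write $R_n=R_n^0$.

By scaling, any other prescribed radius gives the same risk. With $1/0=\infty$, set
$$D=(k+1)\min\Big\{d-k,\ \frac{\sqrt{k+1}}{\varepsilon},\ \frac1{\varepsilon^2}\Big\}.\tag{1}$$
Our main result is that, for all $0\le k<d$, $0\le\varepsilon\le1/100$ and $n\ge D$,
$$c\,\frac Dn\ \le\ R_n(k,d,\varepsilon)\ \le\ C\,\frac Dn\log\frac{2n}{D}.\tag{2}$$
Throughout, $c$ and $C$ denote positive absolute constants. The logarithm cannot be removed in general. The upper bound extends to arbitrary measures, with the best band as the benchmark (Theorem 4.1).

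The upper bound given by the first term of (1) follows from [1, 5]. The third term is the one suggested by random projection and margin theory [3]. The middle term is of a different kind: bands shatter about $(k+1)\min\{d-k,\varepsilon^{-2}\}$ points with a ratio $1+\varepsilon$ between outer and inner distances. For $\varepsilon=1/k$ and large $d$, this number has order $k^3$, whereas $D$ has order $k^{5/2}$.

For $k=0$, dimension-free sampling goes back to Alon, Dar, Parnas and Ron [2], and our upper bound follows from the core-sets of Bădoiu and Clarkson [4] by sample compression [18]. See [14] for the VC dimension of balls with margins. For general $k$, Shyamalkumar and Varadarajan [21] find a nearly optimal flat in the span of about $k^2/\varepsilon$ data points. Applying [1] inside that span gives $k^3/\varepsilon$ in place of $D$, up to logarithms. Ding [8] gives sampling algorithms for flat fitting with outliers, and Gao et al. [11] study the analogous covering problem for ellipsoids. Other dimension-free results concern average losses, either for data in a bounded ball [6, 10] or under importance sampling from a known point set [17, 24]. We know of no earlier upper or lower bound of order $k^{3/2}/\varepsilon$ for our problem.

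Our second result concerns the choice of dimension. If $j\le k$ additional dimensions are allowed, and $k$ and $d$ are large, then $D$ is replaced by
$$D_j=\frac k\varepsilon\min\Big\{\frac kj,\ \sqrt k,\ \frac1\varepsilon\Big\}.\tag{3}$$
Thus the first $\sqrt k$ additional dimensions bring essentially nothing, while doubling the dimension lowers the complexity to $k/\varepsilon$.

Section 2 proves the lower bound in (2). Section 3 shows that a finite subset of a band lies in an ellipsoid controlled by few of its points. Section 4 deduces the upper bound, and Sect. 5 proves (3).

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{KL}$ for relative entropy. We use the Donsker–Varadhan inequality
$$\mathrm E_\rho f\le \mathrm{KL}(\rho\|\pi)+\log \mathrm E_\pi\exp f.\tag{4}$$
The set systems and choices in our upper bounds can be taken semialgebraic, so measurability causes no difficulty.

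## 2 The Lower Bounds

We start with a change-of-measure argument, in the manner of [25].

**Lemma 2.1** *Let $\theta$ be a random parameter, let $a,r,\kappa,\Lambda>0$, and let $\nu,\nu_\theta$ be probability measures on $\mathbb R^d$ with $\mathrm{KL}(\nu_\theta\|\nu)\le\kappa$. Suppose that for each $\theta$, a band of radius $r$ around some $k$-flat contains the origin and the support of $\nu_\theta$. Suppose also that for every $(k+j)$-flat $F$ and $\lambda>0$,*
$$\mathrm E_\theta\exp\big(\lambda\,[a-\operatorname{err}_{\nu_\theta}(F,(1+\varepsilon)r)]\big)\le\exp(\lambda^2/\Lambda).\tag{5}$$
*Then $R_n^j(k,d,\varepsilon)\ge ap/2$, where $p=\min\{1,a^2\Lambda/(16\kappa n)\}$.*

*Proof* Draw the sample from $\mu_\theta=(1-p)\delta_0+p\nu_\theta$. Compare this with the experiment in which the sample is drawn from $(1-p)\delta_0+p\nu$, independently of $\theta$. By convexity, the relative entropy between the experiments is at most $np\kappa$. Hence (4) and (5) give, for any rule,
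$$a-\mathrm E\operatorname{err}_{\nu_\theta}(\hat H,(1+\varepsilon)r)\le np\kappa/\lambda+\lambda/\Lambda .$$
For $\lambda=a\Lambda/4$ the right side is at most $a/2$. Finally, $\operatorname{err}_{\mu_\theta}\ge p\operatorname{err}_{\nu_\theta}$. □

To verify (5) we use concentration on the rotation group [20, Chap. 5]. If $\theta$ is uniform on $SO(N)$ and $f$ is $\ell$-Lipschitz for $\|\cdot\|_F$, then
$$\mathrm E\exp(\lambda[\mathrm Ef-f(\theta)])\le\exp(C\lambda^2\ell^2/N).\tag{6}$$

**Theorem 2.2** *If $0\le\varepsilon\le1/100$ and $n\ge D$, then $R_n(k,d,\varepsilon)\ge cD/n$.*

*Proof* Put
$$m=\big\lfloor\min\{d-k,\ \sqrt{k+1}/(100\varepsilon),\ (100\varepsilon)^{-2}\}\big\rfloor.$$
Then $m\ge1$ and $(k+1)m\ge cD$. It suffices to apply Lemma 2.1 with absolute constants $a,\kappa$ and with $\Lambda\ge c(k+1)m$.

First let $k=0$. Take $\theta$ uniform on $\{\pm1\}^m$. Let $\nu$ be uniform on the points $\pm e_i$ $(i\le m)$, and $\nu_\theta$ uniform on the points $\theta_ie_i$, so that $\kappa=\log2$. The ball with center $\theta/(2m)$ and squared radius $r^2=1-3/(4m)$ contains the latter points and the origin. Since $(1+\varepsilon)r<1$, no enlarged ball contains both $e_i$ and $-e_i$. Its error is therefore an average of $m$ independent indicators, each with mean at least $1/2$. Hoeffding's lemma gives (5) with $a=1/2$ and $\Lambda=8m$.

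Now let $k\ge1$ and $N=k+m$. We work in $\mathbb R^N\subseteq\mathbb R^d$. It is enough to check (5) for flats in $\mathbb R^N$, since projecting a flat to $\mathbb R^N$ and extending it to dimension $k$ does not increase its distance from any point of $\mathbb R^N$.

Let $\nu$ be uniform on the unit sphere. For a symmetric matrix $T$ of trace zero, the variable $x^\top Tx$ has mean zero under $\nu$, and
$$\mathrm E(x^\top Tx)^2=\frac{2\|T\|_F^2}{N(N+2)},\qquad \mathrm E(x^\top Tx)^4\le15\big(\mathrm E(x^\top Tx)^2\big)^2.\tag{7}$$
Indeed, for a standard Gaussian vector these moments are $2\operatorname{tr}T^2$ and $12(\operatorname{tr}T^2)^2+48\operatorname{tr}T^4$, and its length is independent of its direction.

Fix a $k$-dimensional linear subspace $H_0$ and take $\theta$ uniform on $SO(N)$. Let $Q_\theta$ be the orthogonal projection onto $(\theta H_0)^\perp$. The matrix $T_\theta=Q_\theta-(m/N)I$ has trace zero and $\|T_\theta\|_F^2=km/N$. Put
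$$Y_\theta(x)=\frac{x^\top T_\theta x}{\sigma},\qquad \sigma^2=\frac{2km}{N^2(N+2)}\ge\frac{km}{N^3}.$$
By (7) and Hölder's inequality, $\mathrm E|Y_\theta|\ge1/4$. So the positive and negative parts of $Y_\theta$ have a common mean $b\ge1/8$. The Cauchy–Schwarz inequality then gives $\nu(Y_\theta>1/16)\ge2^{-8}$.

Let $\nu_\theta$ have density $(Y_\theta)_-/b$ with respect to $\nu$. It is supported in $B(\theta H_0,r)$, where $r^2=m/N$. Jensen's inequality gives $\mathrm{KL}(\nu_\theta\|\nu)\le\log64$, and symmetry gives $\mathrm E_\theta\nu_\theta=\nu$.

Our choice of $m$ ensures $\varepsilon^2mN\le10^{-4}(2k+1)\le k/48^2$. Hence $(1+\varepsilon)^2r^2\le r^2+\sigma/16$. For any $k$-flat $F$ we can write $\operatorname{dist}(x,F)=\|Q_{\theta'}x-w\|$ with suitable $\theta'$ and $w$. At least one of $\pm x$ is then at distance at least $\|Q_{\theta'}x\|$ from $F$. Consequently $f(\theta)=\operatorname{err}_{\nu_\theta}(F,(1+\varepsilon)r)$ satisfies
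$$\mathrm Ef=\operatorname{err}_\nu(F,(1+\varepsilon)r)\ge\tfrac12\nu(Y_{\theta'}>1/16)\ge2^{-9}.$$
Moreover, by (7),
$$|f(\theta_1)-f(\theta_2)|\le8\,\mathrm E_\nu|Y_{\theta_1}-Y_{\theta_2}|\le\frac{8\|Q_{\theta_1}-Q_{\theta_2}\|_F}{\sqrt{km/N}}\le16\sqrt{\frac N{km}}\,\|\theta_1-\theta_2\|_F.$$
Now (6) gives (5) with $a=2^{-9}$ and $\Lambda=ckm$. □

We close the section by justifying two remarks of the introduction.

The logarithm in (2) is needed already for $k=1$, $d=2$, $\varepsilon=0$. Take the vertices of a regular $2M$-gon on the unit circle, delete a random antipodal pair, and let $\mu$ be uniform on the rest. A band of radius $\cos(\pi/M)$ contains the support, but every band of that radius misses some vertex. After $n=\lfloor\frac12M\log M\rfloor$ samples, with probability tending to one at least two pairs are unseen, and the deleted pair is uniform among the unseen ones. So the risk is at least $c/M$, which has order $(\log n)/n$.

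For shattering with margins we adapt the product configuration of [1]. Let $m\le\min\{d-k,\varepsilon^{-2}\}$, let $a_0,\dots,a_k\in\mathbb R^k$ be affinely independent, and consider the points $(ta_i,e_h)\in\mathbb R^k\times\mathbb R^m$. Given signs $\sigma_{ih}$, take the flat through the points $(ta_i,m^{-1/2}\sum_h\sigma_{ih}e_h)$. As $t\to\infty$, its squared distance from $(ta_i,e_h)$ tends to $2-2\sigma_{ih}/\sqrt m$. The two limiting distances have ratio greater than $1+\varepsilon$.

## 3 An Ellipsoid Controlled by Few Points

For $o\in\mathbb R^d$ and a positive semidefinite matrix $A$, put
$$E(o,A,r)=\{x:(x-o)^\top(I+A)^{-1}(x-o)\le r^2\}.$$
This ellipsoid lies in the band of radius $r$ around $o+\operatorname{range}A$. The *scatter matrix* of a multiset $S$ with centroid $o$ is $G=\sum_{y\in S}(y-o)(y-o)^\top$.

The proof of the next theorem is an exchange argument of the kind used for optimal designs [9]. We add a residual sum of squares to the usual determinant.

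**Theorem 3.1** *Let $X$ be a nonempty finite subset of $B(H,1)$, where $H$ is a $k$-flat. Let $0<\varepsilon\le1$ and $s=k+\lceil4(k+1)/\varepsilon\rceil$. There are a multiset $S$ of $s$ points of $X$, with centroid $o$ and scatter matrix $G$, and a matrix $A$ of rank at most $k$, such that*
$$0\preceq A\preceq G,\qquad\operatorname{tr}(G-A)\le s,\qquad X\subseteq E(o,A,\sqrt{1+\varepsilon}).$$

*Proof* Project $X$ orthogonally to $H$, and let $p-1\le k$ be the dimension of the affine hull of the image. Let $t(x)\in\mathbb R^{p-1}$ be affine coordinates of the projection of $x$ in this hull, and put $u(x)=(1,t(x))$. The vectors $u(x)$ span $\mathbb R^p$, and some matrix $M_0$ satisfies $\|x-M_0u(x)\|\le1$ on $X$.

Call a multiset $T$ of points of $X$ *admissible* if $U_T=\sum_{y\in T}u(y)u(y)^\top$ is invertible. In that case let $M_T$ minimize $\sum_{y\in T}\|y-Mu(y)\|^2$, and denote the minimum by $\rho(T)$. Then $\rho(T)\le|T|$. Define
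$$e_T(x)=x-M_Tu(x),\qquad \ell_T(x)=u(x)^\top U_T^{-1}u(x),\qquad\Phi(T)=\rho(T)+3\log\det U_T.$$
With $e=e_T(x)$ and $\ell=\ell_T(x)$, the rank-one update formulas for least squares give $e_{T+x}(x)=e/(1+\ell)$, $\ell_{T+x}(x)=\ell/(1+\ell)$, and
$$\Phi(T+x)-\Phi(T)=\frac{\|e\|^2}{1+\ell}+3\log(1+\ell).\tag{8}$$

Choose $S$ maximizing $\Phi$ among the admissible multisets of size $s$. Fix $x\in X$, put $T=S+x$, and let $h_y=\ell_T(y)$ for $y\in T$. These numbers lie in $[0,1]$ and sum to $p$. If $h_y<1$, then $T-y$ is admissible and $\Phi(T-y)\le\Phi(S)$. The update formulas therefore yield
$$(1-h_y)\big(\Phi(T)-\Phi(S)\big)\le\|e_T(y)\|^2-3(1-h_y)\log(1-h_y)\le\|e_T(y)\|^2+3h_y.$$
The inequality between the outer terms is trivial if $h_y=1$. Summing over $y\in T$, we obtain
$$\Phi(T)-\Phi(S)\le\frac{s+1+3p}{s+1-p}\le1+\varepsilon.$$
Insert (8), multiply by $1+\ell_S(x)$, and use $(1+\ell)\log(1+\ell)\ge\ell$. Since $\varepsilon\le1$, this gives
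$$\|e_S(x)\|^2+\ell_S(x)\le1+\varepsilon\qquad(x\in X).\tag{9}$$

An affine change of the coordinates $t$ does not affect $e_S$ or $\ell_S$. So we may assume $\sum_St(y)=0$ and $\sum_St(y)t(y)^\top=I$. Then $\ell_S(x)=1/s+\|t(x)\|^2$ and $M_Su(x)=o+Ft(x)$ for some $d\times(p-1)$ matrix $F$.

Put $A=FF^\top$. The normal equations give $G=A+\sum_Se_S(y)e_S(y)^\top$, which proves the first two assertions. The third follows from (9) and the identity
$$w^\top(I+FF^\top)^{-1}w=\min_z\big(\|w-Fz\|^2+\|z\|^2\big),$$
on taking $w=x-o$ and $z=t(x)$. □

The matrix $A$ depends on $H$, and is not determined by $S$ alone. However, $S$ locates its large part.

**Corollary 3.2** *In Theorem 3.1, let $\tau=\sqrt{k+1}$ and suppose $\varepsilon\le1/\tau$. There is a linear subspace $V$, determined by $S$, such that $\dim V\le6\tau/\varepsilon$ and the orthogonal projection $\Pi$ onto $V^\perp$ satisfies $\|\Pi A\Pi\|\le\tau$.*

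*Proof* Let $V$ be spanned by the eigenvectors of $G$ with eigenvalue greater than $\tau$. Then $\Pi A\Pi\preceq\Pi G\Pi\preceq\tau I$. By Weyl's inequality, the $(k+i)$th largest eigenvalue of $G$ is at most the $i$th largest eigenvalue of $G-A$, hence at most $s/i$. As $s\le5\tau^2/\varepsilon$, we get $\dim V\le k+s/\tau\le6\tau/\varepsilon$. □

## 4 The Upper Bounds

Let $\mu_n$ denote the empirical measure of the sample, and put $\hat e=\min_H\operatorname{err}_{\mu_n}(H,1)$, the minimum being over $k$-flats.

**Theorem 4.1** *Let $0\le\varepsilon\le1$ and $n\ge D$. There is a rule returning a $k$-flat $\hat H$ such that, for every probability measure $\mu$ on $\mathbb R^d$ and every $0<\delta<1$, with probability at least $1-\delta$,*
$$\sqrt{\operatorname{err}_\mu(\hat H,1+\varepsilon)}\le\sqrt{\hat e}+C\sqrt{\frac{D\log(2n/D)+\log(1/\delta)}n}.$$

Since $\mathrm E\hat e\le\inf_H\operatorname{err}_\mu(H,1)$, the rule competes with the best band for any $\mu$. In the setting of Definition 1.1 we have $\hat e=0$, and integrating the tail gives the upper bound in (2).

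The proof replaces a band by a random set of lower complexity. This is the PAC-Bayesian approach to margins [15, 19], combined here with VC theory. The randomization occurs only in the analysis.

**Definition 4.2** A *scheme of dimension $v$* consists of a probability measure $\pi$ on a parameter space and, for each parameter $\omega$, a class $\mathcal Z_\omega$ of subsets of $\mathbb R^d$ of VC dimension at most $v$. It *$(\kappa,\eta)$-separates* a pair of sets $(E,B)$ if there are a probability measure $\rho$ with $\mathrm{KL}(\rho\|\pi)\le\kappa$ and sets $Z_\omega\in\mathcal Z_\omega$ such that
$$\rho\{\omega:x\notin Z_\omega\}\le\eta\quad(x\in E),\qquad\rho\{\omega:x\in Z_\omega\}\le\eta\quad(x\notin B).$$

**Lemma 4.3** *Fix a scheme of dimension $v$, where $1\le v\le n$. With probability at least $1-\delta$, every pair $(E,B)$ that it $(\kappa,\eta)$-separates satisfies*
$$\sqrt{\mu(B^c)}\le\sqrt{\mu_n(E^c)}+2\sqrt\eta+\sqrt\Delta,\qquad\Delta=\frac8n\Big(\kappa+v\log\frac{2\mathrm en}v+\log\frac5\delta\Big).$$

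*Proof* Let $\zeta_\omega=\sup_{Z\in\mathcal Z_\omega}(\mu(Z^c)-\mu_n(Z^c))_+/\sqrt{\mu(Z^c)}$, with $0/0=0$. The relative deviation inequality [22, Chap. 4] and Sauer's lemma give
$$\mathrm P(\zeta_\omega>t)\le4(2\mathrm en/v)^v\exp(-nt^2/4).$$
Hence $\mathrm E\exp(n\zeta_\omega^2/8)\le5(2\mathrm en/v)^v$. Integrate over $\pi$, and apply Markov's inequality and then (4). With probability at least $1-\delta$, we get $\mathrm E_\rho\zeta_\omega^2\le\Delta$ for all $\rho$ with $\mathrm{KL}(\rho\|\pi)\le\kappa$.

Put $a=\mathrm E_\rho\mu(Z_\omega^c)$ and $\hat a=\mathrm E_\rho\mu_n(Z_\omega^c)$. By the Cauchy–Schwarz inequality, $a-\hat a\le\sqrt{\Delta a}$, whence $\sqrt a\le\sqrt{\hat a}+\sqrt\Delta$. Finally, $\mu(B^c)\le a+\eta$ and $\hat a\le\mu_n(E^c)+\eta$. □

In the next two lemmas, $0<\eta\le1$ and $L=\log(4/\eta)$. For a standard Gaussian vector $g$, a vector $z$ and a matrix $K\succeq0$, each of the following inequalities fails with probability at most $\eta/2$ (see [16, Lemma 1] for the second):
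$$|z^\top g|\le\sqrt{2L}\,\|z\|,\qquad|g^\top Kg-\operatorname{tr}K|\le2\sqrt L\,\|K\|_F+2L\|K\|.\tag{10}$$

The first lemma produces the middle term of (1). It uses the room between an ellipsoid and the band around it, in addition to the enlargement of the radius.

**Lemma 4.4** *Let $\tau=\sqrt{k+1}$ and $0<\varepsilon\le1/\tau$. Fix a point $o$ and a linear subspace $V$ with $\dim V\le6\tau/\varepsilon$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. There is a scheme of dimension at most $C\tau^3/\varepsilon$ that $(C\tau^3L/\varepsilon,\eta)$-separates*
$$\big(E(o,A,r),\ B(H,(1+\varepsilon)r)\big)$$
*whenever $r>0$, $A\succeq0$, $\|\Pi A\Pi\|\le\tau$, and $H$ is a $k$-flat containing $o+\operatorname{range}A$.*

*Proof* Assume $o=0$ and put $\sigma^2=\varepsilon/(768L)$. Let $\pi$ be the law of $\sigma\Pi\Xi$, where $\Xi$ is a $d\times k$ standard Gaussian matrix. Let $\mathcal Z_\omega$ consist of the sets $\{x:\tilde q(x)\le t\}$, where
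$$\tilde q(x)=\|x\|^2-x^\top(W_1+\omega)K(W_1+\omega)^\top x+\sigma^2(\operatorname{tr}K)\|\Pi x\|^2.$$
Here $W_1$ is a $d\times k$ matrix with columns in $V$, $K$ is diagonal, and $t\in\mathbb R$. Membership is one polynomial inequality of degree at most $3$ in $k\dim V+k+1$ real parameters. By Warren's bound, the VC dimension is at most a constant times the number of parameters [12], hence at most $C\tau^3/\varepsilon$.

Given $A$ and $H$, choose an orthonormal basis $h_1,\dots,h_k$ of $H$ with $Ah_i=a_ih_i$. Put $b_i=2a_i+\tau$. Let $W$ have columns $\sqrt{b_i}\,h_i$, and let $K=\operatorname{diag}(1/(1+b_i))$. Then $\|K\|_F^2\le k/\tau^2\le1$. Also $WW^\top\preceq2A+\tau I$, so $\|\Pi W\|^2\le3\tau$.

Take $W_1=(I-\Pi)W$ and $t=(1+\varepsilon/2)r^2$. Let $\rho$ be the law of $\Pi W+\sigma\Pi\Xi$. Then
$$\mathrm{KL}(\rho\|\pi)=\frac{\|\Pi W\|_F^2}{2\sigma^2}\le\frac{3k\tau}{2\sigma^2}\le\frac{C\tau^3L}\varepsilon.$$

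Fix $x$ and put
$$\alpha=\operatorname{dist}(x,H)^2,\qquad\beta=\sum_i\frac{(h_i^\top x)^2}{1+b_i},\qquad\gamma=\varepsilon\alpha+\beta.$$
Computing in the basis $(h_i)$ and using $1+b_i\ge2(1+a_i)$, we find
$$\|x\|^2-x^\top WKW^\top x=\alpha+\beta,\qquad\|KW^\top x\|^2\le\beta,\qquad x^\top(I+A)^{-1}x\ge\alpha+2\beta.$$
The projection of $x$ to $H$ equals $Wz$ with $\|z\|^2=\sum_i(h_i^\top x)^2/b_i\le2\beta$. Hence $\|\Pi x\|^2\le2\alpha+12\tau\beta$. Since $\varepsilon\tau\le1$, the number $\lambda=\sigma\|\Pi x\|$ satisfies $\lambda^2L\le\gamma/64$.

Under $\rho$, the vector $(W_1+\omega)^\top x$ is distributed as $W^\top x+\lambda g$, with $g$ standard Gaussian in $\mathbb R^k$. Thus
$$\alpha+\beta-\tilde q(x)=2\lambda\,g^\top KW^\top x+\lambda^2(g^\top Kg-\operatorname{tr}K).$$
By (10), with probability at least $1-\eta$ this is at most $2\lambda\sqrt{2L\beta}+4\lambda^2L\le\gamma/2$ in absolute value. In that event,
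$$(1-\varepsilon/2)\operatorname{dist}(x,H)^2\le\tilde q(x)\le(1+\varepsilon/2)\,x^\top(I+A)^{-1}x.$$
So $\tilde q(x)\le t$ if $x\in E(0,A,r)$. If $\operatorname{dist}(x,H)>(1+\varepsilon)r$, then $\tilde q(x)>(1-\varepsilon/2)(1+\varepsilon)^2r^2\ge t$. □

The second lemma produces the third term of (1).

**Lemma 4.5** *Let $0<\varepsilon\le1$. Fix a multiset $S$ of $s$ points with centroid $o$ and scatter matrix $G$, and put $E_S=E(o,G,\sqrt2)$. There is a scheme of dimension $1$ that $(C(s+k+1)L/\varepsilon^2,\eta)$-separates*
$$\big(B(H,1)\cap E_S,\ B(H,1+\varepsilon)\big)$$
*for every $k$-flat $H$ with $S\subseteq B(H,1)$.*

*Proof* Assume $o=0$. Put $\bar x=(x,1)$, $R=\operatorname{diag}((I+G)^{-1},1)$ and $m=\lceil400L/\varepsilon^2\rceil$. Let $\pi=N(0,2R)^{\otimes m}$, and let $\mathcal Z_\omega$ consist of the single set
$$Z_\omega=\Big\{x\in E_S:\ \frac1m\sum_{i=1}^m(\omega_i^\top\bar x)^2\le\bar x^\top R\bar x+1+\frac\varepsilon2\Big\}.$$

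Write $\operatorname{dist}(x,H)=\|Qx-w\|=\|T\bar x\|$. Here $Q$ is an orthogonal projection of rank $d-k$, $Qw=w$, and $T=(Q,-w)$. Take $\rho=N(0,R+T^\top T)^{\otimes m}$.

Since $S\subseteq B(H,1)$, we have $\operatorname{tr}(QGQ)+s\|w\|^2\le s$. The nonzero eigenvalues of $R^{-1/2}T^\top TR^{-1/2}$ are those of $TR^{-1}T^\top=Q+QGQ+ww^\top$. So, among its eigenvalues $\lambda_1,\dots,\lambda_{d+1}$, exactly $k+1$ vanish. The others are at least $1$ and have sum at most $d-k+s$. Therefore
$$\mathrm{KL}(\rho\|\pi)=\frac m2\sum_i\Big(\frac{\lambda_i-1}2-\log\frac{1+\lambda_i}2\Big)\le\frac{m(s+k+1)}4.$$

Points outside $E_S$ never belong to $Z_\omega$. For $x\in E_S$, put $\alpha=\operatorname{dist}(x,H)^2$ and $\beta=\bar x^\top R\bar x\le3$. By (10), with $\rho$-probability at least $1-\eta$, the average defining $Z_\omega$ differs from $\alpha+\beta$ by at most $(\alpha+\beta)\varepsilon/8$. It is then at most $\beta+1+\varepsilon/2$ if $\alpha\le1$, and greater than this if $\alpha>1+2\varepsilon$. □

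*Proof of Theorem 4.1* We may assume that $n/D$ exceeds a large constant, since otherwise the claim is trivial. Choose $H_0$ attaining $\hat e$, and let $X$ be the set of sample points in $B(H_0,1)$. Put $\eta=D/n$.

If $D=(k+1)(d-k)$, return $H_0$. The class of all bands has VC dimension at most $18D$ by [1]. Lemma 4.3, for a scheme with a single parameter value, proves the claim.

If $D=(k+1)/\varepsilon^2$, again return $H_0$. Apply Theorem 3.1 with $1$ in place of $\varepsilon$. The resulting multiset $S$ satisfies $X\subseteq E_S$, because $A\preceq G$. We use the scheme of Lemma 4.5.

If $D=(k+1)^{3/2}/\varepsilon$, then $\varepsilon\le(k+1)^{-1/2}$. Apply Theorem 3.1 and Corollary 3.2 with $\varepsilon/3$, and return a $k$-flat $\hat H$ containing $o+\operatorname{range}A$. We use the scheme of Lemma 4.4, with $\varepsilon/3$ and $r=\sqrt{1+\varepsilon/3}$. Note that $(1+\varepsilon/3)r\le1+\varepsilon$.

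In each of the last two cases, a multiset $S$ of $s\le15D$ sample points determines a scheme of dimension at most $CD$. This scheme $(CD\log(2n/D),\eta)$-separates a pair $(E,B(\hat H,1+\varepsilon))$ with $X\subseteq E$.

There are at most $(2\mathrm en/s)^s$ multisets of $s$ indices. For each one, condition on the corresponding sample points. If they determine such a scheme, apply Lemma 4.3 to $n-s$ sample points with other indices, with failure probability $\delta(2\mathrm en/s)^{-s}$. By the union bound, all these conclusions hold together with probability at least $1-\delta$.

For the multiset actually chosen, the fraction of the $n-s$ points outside $E$ is at most $n\hat e/(n-s)\le\hat e+2s/n$. Since $s\log(2\mathrm en/s)\le CD\log(2n/D)$, the theorem follows. □

## 5 Discussion and Future Work—Choosing the Dimension of the Flat

For $k<d/2$, the VC bound of [1] grows with $k$, which suggests that fitting a larger flat costs more data. If the benchmark remains a $k$-flat, a larger flat can instead save data. The next theorem quantifies the saving, with $D_j$ as in (3).

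**Theorem 5.1** *There is an absolute constant $k_0$ such that, for $k\ge k_0$, $0\le j\le k$, $0<\varepsilon\le1/100$ and $n\ge D_j$,*
$$c\,\frac{D_j}n\le\sup_{d>k+j}R_n^j(k,d,\varepsilon)\le C\,\frac{D_j}n\log^{3/2}\frac{2n}{D_j}.$$
*Moreover, if $j\ge\varepsilon k$, one convex program followed by Gaussian sampling achieves risk at most*
$$\frac{Ck^2}{j\varepsilon n}+C\exp\Big(-\frac{j^2}{64k}\Big).\tag{11}$$

The program is a regularized form of the semidefinite relaxation for flat fitting [23]. Put
$$p=k+1,\qquad\alpha=\frac j{8k},\qquad\eta=\frac{\varepsilon k}j\le1,$$
so that $\alpha\eta=\varepsilon/8$. Given points $x_i$, minimize
$$\Psi(M)=-\log\det(I-M)-\eta\log\det(M+\eta I)$$
subject to
$$0\preceq M\prec I,\qquad\operatorname{tr}M\le(1+\alpha)p,\qquad x_i^\top(I-M)x_i\le1+\varepsilon\quad\text{for all }i.$$

Suppose the points lie in $B(H,1)$, and let $P$ be the orthogonal projection onto a $p$-dimensional linear subspace containing $H$. Then $(1-t)P+t^2I$ is strictly feasible for small $t>0$. The function $\Psi$ is strictly convex and tends to infinity as $\det(I-M)\to0$. So there is a unique minimizer, and it satisfies the Karush–Kuhn–Tucker conditions.

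For feasible $M$, put $\widetilde M=M+\alpha M(I-M)$. Then $0\preceq\widetilde M\prec I$ and $\operatorname{tr}\widetilde M\le(1+\alpha)^2p$. We bound the leave-one-out error through the dual variables, as is done for support vector machines [22].

**Lemma 5.2** *Let $M_i$ be the minimizer when the point $x_i$ is omitted. Then $x_i^\top(I-\widetilde{M_i})x_i\le(1+\varepsilon)^2$ for all but at most $720p/(\alpha\varepsilon)$ indices $i$.*

*Proof* Let $M$ be the minimizer for all the points. Put
$$N=I-M,\quad K=M+\eta I,\quad q_i=x_i^\top Nx_i,\quad v_i=x_i^\top MNx_i,\quad u_i=v_i+\eta q_i.$$
There are multipliers $w_i\ge0$, $\gamma\ge0$ and $Z\succeq0$ with
$$\sum_iw_ix_ix_i^\top=N^{-1}-\eta K^{-1}+\gamma I-Z.\tag{12}$$
Here $ZM=0$, and $w_i$ and $\gamma$ vanish unless their constraints are tight.

Take the trace inner product of (12) with $P-M=N-(I-P)$. The left side gives at least $\varepsilon\sum w_i$. The four terms on the right give at most $p$, $\operatorname{tr}M$, $-\gamma\alpha p$ and $0$, respectively. Hence
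$$\varepsilon\sum_iw_i+\gamma\alpha p\le3p.$$
Taking the inner product with $MN$ instead gives $\sum w_iv_i\le(1+\gamma)\operatorname{tr}M\le8p/\alpha$. Also $\eta\sum w_iq_i\le6\eta p/\varepsilon\le p/\alpha$. Thus $\sum w_iu_i\le9p/\alpha$, and all but $720p/(\alpha\varepsilon)$ indices satisfy
$$w_iu_i\le\alpha\eta/10.\tag{13}$$

Fix such an index and drop it from the notation. Use primes for the quantities belonging to $M'=M_i$, and put $\Delta=M-M'$. We may assume $q'>q$, as otherwise the claim is clear.

Optimality of $M'$ gives $\langle\nabla\Psi(M'),\Delta\rangle\ge0$. Since $M'$ satisfies every constraint except possibly the omitted one, (12) gives $\langle\nabla\Psi(M),\Delta\rangle\le w(q'-q)$. Subtracting, and defining $z\ge0$ by the equality below, we obtain
$$\eta z^2=\|N^{-1/2}\Delta N'^{-1/2}\|_F^2+\eta\|K^{-1/2}\Delta K'^{-1/2}\|_F^2\le w(q'-q).\tag{14}$$

The first squared norm equals $\sum(\lambda^{1/2}-\lambda^{-1/2})^2$, summed over the eigenvalues $\lambda$ of $N^{-1}N'$. The second has the same form for $K^{-1}K'$. Hence each of $N,N'$ is at most $(1+z)^2$ times the other, and likewise for $K,K'$. Writing $\|a\|_N^2=a^\top Na$, and similarly for $K$, we deduce for all vectors $a,b$ that
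$$|a^\top\Delta b|\le z(1+z)\min\big\{\sqrt\eta\,\|a\|_N\|b\|_N,\ \|a\|_K\|b\|_K\big\}.$$

Take $a=Mx$ and $b=Nx$. Then $\|a\|_N^2\le v$, $\|x+b\|_N\le2\sqrt q$ and $\|b\|_K^2\le u$. Therefore
$$q'-q=a^\top\Delta(x+b)+b^\top\Delta b\le z(1+z)\big(2\sqrt{\eta vq}+u\big)\le2z(1+z)u.\tag{15}$$
Together, (13)–(15) imply $z\le\alpha(1+z)/5$, so $z\le\alpha/4$.

Diagonalizing $M$ shows that $v=\min_{a+b=x}(a^\top Na+b^\top Mb)$. The choice $a=M'x$, $b=N'x$ gives $v\le(1+z)^2(v'+\eta q')$. Inserting this in (15), we get
$$q'-q\le2z(1+z)^3(v'+2\eta q')\le\alpha v'+\varepsilon q'/4.$$
The quantity to be bounded is $\tilde q=q'-\alpha v'$, which is at least $q'/2$. Thus $\tilde q\le1+\varepsilon+\varepsilon\tilde q/2$, and so $\tilde q\le(1+\varepsilon)^2$. □

We now round the matrix to a subspace. The expected projection onto a Gaussian subspace was studied in [7]; we need a one-sided bound with no loss in the distance. Gordon's theorem [13] states the following. Let $T$ be a compact set of unit vectors, let $g$ be a standard Gaussian vector, and let $\Omega$ be a $d\times l$ standard Gaussian matrix. If $t\ge0$ and $\mathrm E\sup_{z\in T}g^\top z\le\sqrt{l-1}-t$, then $\ker\Omega^\top$ meets $T$ with probability at most $\exp(-t^2/2)$.

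**Lemma 5.3** *Let $0\preceq M\prec I$ and $A=M(I-M)^{-1}$, and let $F$ be the range of $A^{1/2}\Omega$. If $t=\sqrt{l-1}-\sqrt{\operatorname{tr}M}-2\ge0$, then for every $x$,*
$$\mathrm P\big(\operatorname{dist}(x,F)^2>x^\top(I-M)x\big)\le\exp(-t^2/2).$$

*Proof* Assume $x\ne0$. Put $r^2=x^\top(I-M)x=x^\top(I+A)^{-1}x$, and let $e$ be the unit vector $(I+A)^{-1/2}x/r$.

If $\operatorname{dist}(x,F)>r$, there is $u\perp F$ with $u^\top x>r\|u\|$. Write $(I+A)^{1/2}u=\lambda e+y$ with $y\perp e$. Then $\lambda=u^\top x/r>\|u\|$, so $\|y\|<\|A^{1/2}u\|$. Scale $u$ so that
$$z=A^{1/2}u=\lambda M^{1/2}e+M^{1/2}y$$
is a unit vector. Then $\|y\|\le1$ and $\|\lambda M^{1/2}e\|\le2$.

Let $T$ be the set of all unit vectors having a decomposition with these two bounds. It does not depend on $\Omega$, and $\mathrm E\sup_{z\in T}g^\top z\le2+\sqrt{\operatorname{tr}M}$. Since our vector $z$ lies in $T\cap\ker\Omega^\top$, Gordon's theorem applies. □

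*Proof of Theorem 5.1* For (11), solve the program on the sample and apply Lemma 5.3 to $\widetilde M$ with $l=k+j$. Extend $F$ to dimension $l$ if necessary. By Lemma 5.2 for $n+1$ exchangeable points, a new point $x$ violates $x^\top(I-\widetilde M)x\le(1+\varepsilon)^2$ with probability at most $720p/(\alpha\varepsilon(n+1))$. Moreover,
$$\sqrt{k+j-1}-(1+\alpha)\sqrt{k+1}-2\ge\frac j{4\sqrt k}-4.$$
This proves (11).

Put $J=\max\{j,\sqrt k,\varepsilon k\}$, so that $D_j=k^2/(J\varepsilon)$. If $J=j$ and $j^2\ge64k\log(2n/D_j)$, then (11) is at most $CD_j/n$. In every other case $D\le CD_j\sqrt{\log(2n/D_j)}$ for all $d$. The upper bound then follows from (2) by enlarging the output flat, or is trivial if $n<D$.

For the lower bound, take $d=\lceil8J/\varepsilon\rceil\ge8k$ and $\beta=bJ/k$, where $b\ge200$ is a constant chosen below. Let $\theta$ be uniform on $SO(d)$, and let $P_\theta$ be the orthogonal projection onto $\theta H_0$, for a fixed $k$-dimensional linear subspace $H_0$. Put
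$$\Sigma=I+\beta P_\theta,\qquad\Gamma=\operatorname{tr}\Sigma=d+\beta k,\qquad x=g/\|g\|,\quad g\sim N(0,\Sigma).$$
We claim that for each orthogonal projection $P$ of rank at most $2k$, with probability at least $0.9$,
$$\big|\,\Gamma\|Px\|^2-\operatorname{tr}(P\Sigma)\big|\le\beta k/10.\tag{16}$$
Indeed, put $t_\pm=\operatorname{tr}(P\Sigma)\pm\beta k/10$. The forms $g^\top(P-t_\pm I/\Gamma)g$ have means $\mp\beta k/10$ and standard deviations at most $C(1+\beta)^2\sqrt k$. Since $b/\sqrt k\le\beta\le b$, the ratio of standard deviation to absolute mean is at most $C(1/b+b/\sqrt k)$. Chebyshev's inequality proves the claim once $b$ is large and $k\ge k_0=b^4$.

Put $r^2=1-(k+0.9\beta k)/\Gamma$. By (16), the event $x\in B(\theta H_0,r)$ has probability at least $0.9$. Let $\nu_\theta$ be the law of $x$ conditioned on this event, and let $\nu$ be uniform on the sphere. We have $\mathrm{KL}(N(0,\Sigma)\|N(0,I))\le k\beta^2/4$. Data processing and conditioning therefore give
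$$\mathrm{KL}(\nu_\theta\|\nu)\le(k\beta^2/4+\log2)/0.9\le b^2J^2/k.$$

Let $F$ be a $(k+j)$-flat, let $P$ be the orthogonal projection onto its direction space, and put $h(\theta)=\operatorname{tr}(PP_\theta)$. If $h(\theta)\le k/2$, then (16) shows that, with $\nu_\theta$-probability at least $0.8$,
$$1-\|Px\|^2\ge r^2+0.2\beta k/\Gamma>(1+\varepsilon)^2r^2.$$
The last step uses $3\varepsilon\Gamma\le27J+0.03\beta k<0.2\beta k$. As $\nu_\theta$ is invariant under $x\mapsto-x$, the argument of Theorem 2.2 yields, for every $\theta$,
$$\operatorname{err}_{\nu_\theta}(F,(1+\varepsilon)r)\ge0.4\,(1-2h(\theta)/k).$$
The right side is $(C/\sqrt k)$-Lipschitz. Its mean is at least $0.2$, because $\mathrm Eh=k(k+j)/d\le k/4$. By (6), Lemma 2.1 applies with $a=0.2$, $\Lambda=ckd$ and $\kappa=b^2J^2/k$. Since $\Lambda/\kappa\ge cD_j$, the proof is complete. □

Several questions remain. The rule of Theorem 4.1 is not claimed to be efficient. In the middle regime it modifies the empirically best flat, and we do not know whether the thinnest band containing the sample already attains (2). We also do not know the exact logarithmic factors in (2) and Theorem 5.1 for each choice of the parameters. Finally, our lower bounds concern measures supported in a band. The optimal excess error when every band misses a constant fraction of the mass is left open.
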